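# Stochastic linear programming with a fixed number of stages: induced constraints and a Newton step count polylogarithmic in the number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic linear program on a finite scenario tree with $T$ stages, at most $n_t$ variables per node at stage $t$, and $m$ inequality constraints in all. Assume that the feasible set is bounded and that a strictly feasible point is given. For fixed $T$, a deterministic interior point method reaches relative accuracy $\varepsilon$ in $\sqrt{n_1\cdots n_T}\,(\log m)^{O(1)}\log(m\kappa/\varepsilon)$ Newton steps, where $\kappa$ measures how far off center the starting point is. Relatively complete recourse is not assumed. The barrier weights adapt to the induced constraints, which are never generated explicitly. Consequences are given for the geometry of the induced feasible set, for problems with no known feasible point, and for the arithmetic cost of two-stage problems.

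## 1. Introduction

The model is the following. A finite tree has its root at stage 1 and its $N$ leaves, the scenarios, at stage $T$. Each node carries a decision vector, possibly empty. Let $n_t$ be the largest dimension of a decision at stage $t$, or 1 if that is larger, and put $n=n_1+\dots+n_T$. With all decisions collected in one vector $x$, the problem is

$$\mathbf P\qquad\text{minimize } c\cdot x\quad\text{subject to}\quad s=Ax-b\ge0 .$$

Each of the $m$ rows of $A$ is assigned to one scenario and involves only the decisions on the path from the root to that scenario. A constraint of an earlier stage may be assigned to any scenario below its node, or to a dummy scenario. The probabilities are absorbed in $c\ne0$. All data, including the recourse matrices, may vary from node to node. The dual problem is

$$\mathbf D\qquad\text{maximize } b\cdot y\quad\text{subject to}\quad A^\top y=c,\quad y\ge0,$$

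and the duality gap of a feasible pair is $s\cdot y$.

Products, quotients and functions of vectors are taken coordinatewise. The symbol $|\cdot|$ without subscript denotes the Euclidean or Frobenius norm. Given $s,y>0$ and $u\in\mathbb R^m$, put $D=\operatorname{diag}(y/s)$ and solve

$$A^\top DA\,\Delta x=A^\top(yu),\qquad \sigma=A\Delta x/s,\qquad \eta=u-\sigma. \tag{1.1}$$

The *Newton step* replaces $x,s,y$ by $x+\Delta x$, $s(1+\sigma)$, $y(1+\eta)$. It preserves $A^\top y$, and to first order it multiplies $sy$ by $1+u$. Our question is how many such steps are needed when $N$ is large.

The obstacle appears in the work of Rockafellar and Wets [1]. The requirement that later stages remain feasible places *induced constraints* on earlier decisions. They trace singular multipliers to these constraints. In their discrete example, one scenario out of $N$ has price $N+1$ and all the others have price 1. They also point out that finitely many induced constraints suffice at the optimum, but that these are hard to identify. The usual barrier method does not know which scenarios are critical and weights all constraints equally. Its step bound therefore grows like $\sqrt N$.

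We assume that the feasible set is bounded and that a point $x^\circ$ with $s^\circ=Ax^\circ-b>0$ is given. Let $\kappa$ be a number such that

$$Ax-b\le\kappa s^\circ\quad\text{for all feasible }x. \tag{1.2}$$

Operations are counted in exact real arithmetic, including square roots, exponentials and logarithms.

**Theorem 1.** *Under these assumptions, and for $0<\varepsilon<1$, a deterministic method finds feasible solutions of $\mathbf P$ and $\mathbf D$ with gap at most $\varepsilon(c\cdot x^\circ-\min\mathbf P)$ in at most*

$$\sqrt{n_1n_2\cdots n_T}\;(CT\ell^3)^{T/2}\,\ell^4\,\log(m\kappa/\varepsilon) \tag{1.3}$$

*steps, where $\ell=\log(6m)$ and $C$ is an absolute constant. Each step involves at most one Newton step (1.1) and costs $O(mn^2+Tm\log m)$ operations. The number $\kappa$ need not be known.*

The classical bound is of order $\sqrt m$ steps per digit of accuracy [2]. Birge and Qi [3] showed how the scenario structure makes each step cheap. Zhao [4] analyzed a barrier decomposition method whose bound also grows like $\sqrt N$. Mehrotra and Özevin [5] obtained a two-stage bound independent of $N$, but under an additional probabilistic assumption.

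The closest result is that of Lee and Sidford [6], who replace $\sqrt m$ by $\sqrt{\operatorname{rank}A}$, up to logarithms. This is the case $T=1$ of Theorem 1. Their treatment of two-sided bounds also covers simple recourse, by duality. For general recourse, however, the rank is at least $N$ as soon as every scenario has a variable of its own. For fixed $T$ and up to logarithms, (1.3) is what their bound would be if each node of stage $t$ had only $n_t$ successors. As far as we know, no worst-case bound of this kind was previously available for an interior point method, even for $T=2$.

Other methods avoid a power of $N$ in other ways. Nested cutting-plane methods [7], with [6] at the last stage, take roughly $n_1\cdots n_{T-1}\sqrt{n_T}\,\log^T(1/\varepsilon)$ sequential steps. The parallel algorithms of [8] have a power of $\log m$ that grows with the dimensions. The method of Dong, Lee and Ye [9] has total work nearly linear in $m$, which Theorem 1 does not improve, but it takes about $\sqrt m$ steps.

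Several of our tools are borrowed. Leverage scores as barrier weights go back to Vaidya [7]. Mixed norms and the control of the weights by an exponential potential come from [6], and the primal–dual form of that scheme from [10]. The new elements are weights built from the leverages of the separate stages, their stability (§2), and a lagged scaling that takes the place of Lewis weights (§3). Section 4 returns to the induced constraints and gives two corollaries.

## 2. Stage leverages and the weight function

Fix the parameters

$$\beta=\frac1{500\,\ell},\qquad \theta=\frac\beta T,\qquad \Gamma_{T+1}=1,\qquad \Gamma_t=\frac1\beta\sqrt{\frac{n_t}\theta}\;\Gamma_{t+1}. \tag{2.1}$$

Thus $\Gamma_1=(T/\beta^3)^{T/2}\sqrt{n_1\cdots n_T}$.

The rows assigned to the scenarios through a node of stage $t$ form a *cell of level $t$*. Empty cells are discarded, and single rows are the cells of level $T+1$. If $v$ has level $k$ and $t\le k$, then $v_t$ denotes the cell of level $t$ containing $v$. We write $z(v)=\sum_{j\in v}z_j$, and $J_v$ for the coordinate projection onto $v$.

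Let $L_t\subset\mathbb R^m$ be the span of the columns of $A$ belonging to stages $t,\dots,T$, and let $L_{T+1}=0$. For a positive vector $d$, put $D=\operatorname{diag}d$ and let $P_t$ be the orthogonal projection onto $D^{1/2}L_t$. Then $Q_t=P_t-P_{t+1}$ is also an orthogonal projection. We call

$$\gamma^t_j=(Q_t)_{jj}$$

the *stage-$t$ leverage* of row $j$.

Every column spanning $L_t$ is supported in one cell of level $t$. Hence $P_t$ and $Q_t$ commute with $J_v$ whenever $v$ has level at most $t$. For $v$ of level $t$ it follows that

$$\gamma^t(v)=\dim J_vL_t-\dim J_vL_{t+1}\le n_t, \tag{2.2}$$

and this number does not depend on $d$. For $v$ of level $k>t$ we have $J_vQ_t=J_vQ_tJ_{v_t}$ and $|J_vQ_t|^2=\gamma^t(v)$. So every vector or matrix $X$ satisfies

$$|J_vQ_tX|\le\gamma^t(v)^{1/2}\,|J_{v_t}X|. \tag{2.3}$$

Define the *weight function* $g(d)=g^T$ by starting from $g^0_j=1/m$ and setting

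$$g^t_j=g^{t-1}_j+a^t_j\gamma^t_j,\qquad a^t_j=\frac\theta{n_t}\,g^{t-1}(v)\quad(j\in v,\ v\text{ of level }t). \tag{2.4}$$

In words, each node adds at most a fraction $\theta$ of the weight it has inherited, and places it on the rows that constrain its own decision. By (2.2), for $v$ of level $k$,

$$g_j\ge1/m,\qquad g(v)\le e^\beta g^{k-1}(v),\qquad \textstyle\sum_jg_j\le e^\beta . \tag{2.5}$$

Since $g_j\ge a^t_j\gamma^t_j$, we also have

$$\gamma^t(v)\le e^\beta\,\frac{n_t}\theta\,\frac{g(v)}{g(v_t)}\qquad(t<k). \tag{2.6}$$

For any positive vector $w$ define

$$|z|_{w,v}=\Big(\frac1{w(v)}\sum_{j\in v}w_jz_j^2\Big)^{1/2},\qquad \|z\|_w=\max_{1\le k\le T+1}\ \max_{v\text{ of level }k}\Gamma_k|z|_{w,v}.$$

This norm depends only on the absolute values of the coordinates and is monotone in them. Moreover

$$|z|_\infty\le\|z\|_w\le\Gamma_1|z|_\infty,\qquad \|z\|_{w'}\le e^{|\log(w'/w)|_\infty}\|z\|_w. \tag{2.7}$$

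For $v$ of level $k$, the choice (2.1) gives

$$\Gamma_k\sum_{t<k}\sqrt{n_t/\theta}\;|z|_{w,v_t}\le\beta\|z\|_w\sum_{t<k}\frac{\Gamma_k}{\Gamma_{t+1}}\le2\beta\|z\|_w. \tag{2.8}$$

The next theorem is the main estimate. It is essential that its constant is close to 1.

**Theorem 2.** *Along any smooth curve of positive vectors $d$, the weights $g=g(d)$ satisfy*

$$\|\dot g/g\|_g\le e^{9\beta}\,\|\dot d/d\|_g .$$

*Proof.* Put $\delta=\dot d/d$ and $\Lambda=\operatorname{diag}\delta$. By homogeneity we may assume $\|\delta\|_g=1$.

If the columns of $B$ form a basis of $L_t$, then $P_t=D^{1/2}B(B^\top DB)^{-1}B^\top D^{1/2}$. Differentiating,

$$\dot P_t=\tfrac12(\Lambda P_t+P_t\Lambda)-P_t\Lambda P_t .$$

Since $P_tQ_t=Q_t$ and $P_{t+1}Q_t=0$, we obtain

$$2\dot Q_tQ_t=(I-P_t-P_{t+1})\Lambda Q_t=:E^t .$$

Now $\dot Q_t=\dot Q_tQ_t+Q_t\dot Q_t$ and $E^t=E^tQ_t$. Therefore $\dot\gamma^t_j$ is the inner product of the $j$th rows of $E^t$ and $Q_t$. Writing $E^t_j$ for the first of these rows,

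$$|\dot\gamma^t_j|\le|E^t_j|\sqrt{\gamma^t_j}. \tag{2.9}$$

For each cell set

$$F^t(v)=\sum_{j\in v}\frac{(\dot g^t_j)^2}{g^t_j},\qquad S^t(v)=\sum_{j\in v}g^t_j\delta_j^2 .$$

On a cell $v$ of level $t$, both $a^t$ and $\varphi^t=\dot a^t/a^t$ are constant. The Cauchy–Schwarz inequality gives

$$(\varphi^t)^2\,g^{t-1}(v)\le F^{t-1}(v). \tag{2.10}$$

*Stages at or after the level of the cell.* First let $v$ have level $t$. Rows with $\gamma^t_j=0$ have $\dot\gamma^t_j=0$ by (2.9), and are omitted from the sums below. By Cauchy–Schwarz,

$$F^t(v)\le F^{t-1}(v)+a^t\sum_{j\in v}\frac{(\varphi^t\gamma^t_j+\dot\gamma^t_j)^2}{\gamma^t_j}.$$

Expand the square. The cross term vanishes because $\gamma^t(v)$ is constant. The term $a^t(\varphi^t)^2\gamma^t(v)$ is at most $\theta F^{t-1}(v)$, by (2.2) and (2.10). The symmetric matrix $I-P_t-P_{t+1}$ has eigenvalues in $\{-1,0,1\}$ and commutes with $J_v$. So by (2.9) the remaining term is at most

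$$a^t|J_vE^t|^2\le a^t|J_v\Lambda Q_t|^2=S^t(v)-S^{t-1}(v).$$

Now let $v$ have level $k$. Sum these estimates over its subcells of level $t$ and iterate over $t=k,\dots,T$. The result is

$$F^T(v)\le e^\beta\big[F^{k-1}(v)+S^T(v)-S^{k-1}(v)\big]. \tag{2.11}$$

*Earlier stages.* We show by induction on $k$ that every cell $v$ of level $k$ satisfies

$$\sqrt{F^{k-1}(v)}\le\sqrt{S^{k-1}(v)}+8\beta\sqrt{g(v)}/\Gamma_k. \tag{2.12}$$

This is clear for $k=1$. For $k>1$ and $j\in v$, (2.4) and (2.9) give

$$\frac{(\dot g_j^{k-1})^2}{g_j^{k-1}}\le\sum_{t<k}a^t\Big(|\varphi^t|\sqrt{\gamma^t_j}+|E^t_j|\Big)^2,$$

where $a^t$ and $\varphi^t$ take their values on $v_t$. Hence, by Minkowski's inequality,

$$\sqrt{F^{k-1}(v)}\le\sqrt{g(v)}\,\max_{t<k}|\varphi^t|+\Big(\sum_{t<k}a^t|J_vE^t|^2\Big)^{1/2}. \tag{2.13}$$

The induction hypothesis, (2.5) and (2.10) yield

$$|\varphi^t|\le e^{\beta/2}(1+8\beta)/\Gamma_t\le2\beta/\Gamma_k .$$

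For the second term of (2.13), write

$$I-P_t-P_{t+1}=(I-2P_k)-Q_t-2\sum_{t<i<k}Q_i .$$

The reflection $I-2P_k$ commutes with $J_v$. Thus (2.3) implies

$$|J_vE^t|\le|J_v\Lambda Q_t|+2\sum_{t\le i<k}\gamma^i(v)^{1/2}|J_{v_i}\Lambda Q_t| .$$

For $t\le i$ the coefficient $a^t$ is constant on $v_i$, so $\sum_{t\le i}a^t|J_{v_i}\Lambda Q_t|^2\le S^T(v_i)$. Likewise $\sum_{t<k}a^t|J_v\Lambda Q_t|^2\le S^{k-1}(v)$. By Minkowski's inequality, (2.6) and (2.8), the second term of (2.13) is at most

$$\sqrt{S^{k-1}(v)}+2\sum_{i<k}\sqrt{\gamma^i(v)S^T(v_i)}\le\sqrt{S^{k-1}(v)}+6\beta\sqrt{g(v)}/\Gamma_k .$$

This proves (2.12).

Substitute (2.12) in (2.11) and use $S^{k-1}\le S^T$. We get

$$\sqrt{F^T(v)}\le e^{\beta/2}\Big(\sqrt{S^T(v)}+8\beta\sqrt{g(v)}/\Gamma_k\Big)\le e^{9\beta}\sqrt{g(v)}/\Gamma_k$$

for every cell, which is the assertion. ∎

## 3. Following the weighted path

We would like to keep $sy$ proportional to $g(y/s)$. A Newton step that corrects $sy$ also changes $y/s$, and Theorem 2 allows the target to move as far as the correction itself. We therefore evaluate $g$ at a scaling that lags slightly behind $y/s$. Set

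$$\alpha=100\beta=\frac1{5\ell},\qquad \lambda=\frac\ell\beta,\qquad \rho=\frac\beta\lambda,\qquad h=\frac{\beta\rho}{\Gamma_1}.$$

A *state* consists of vectors $s,y>0$, a number $\mu>0$ and a vector $\xi$. It determines

$$w=sy/\mu,\qquad d=y/s,\qquad \tilde d=de^{-\xi},\qquad r=\log w-\log g(\tilde d).$$

The state is *centered* if

$$\Phi(r):=\sum_j\cosh(\lambda r_j)\le3m,$$

and *admissible* if in addition $|\xi|_\infty\le1$. By (2.5), a centered state satisfies

$$|r|_\infty\le\beta,\qquad w_j\ge e^{-\beta}/m,\qquad \textstyle\sum_jw_j\le e^{2\beta}. \tag{3.1}$$

Below, $W=\operatorname{diag}w$. Projections and leverages refer to $d$, or to $\tilde d$ when they carry a tilde.

**Lemma.** *Let the state be admissible.*

(a) *If $z\in L_1$, $\sigma=z/s$, and $v$ has level $k$, then*

$$|J_v(I-P_k)W^{1/2}\sigma|\le6\beta\sqrt{w(v)}\,\|\sigma\|_w/\Gamma_k .$$

(b) *The solution of (1.1) satisfies*

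$$\max(\|\sigma\|_w,\|\eta\|_w)\le1.1\|u\|_w,\qquad \|\eta-\sigma\|_w\le(1+13\beta)\|u\|_w .$$

*Proof.* Because $P_k$ commutes with $J_v$,

$$|J_v(I-P_k)D^{1/2}z|=\min_{l\in L_k}|J_vD^{1/2}(z-l)| .$$

Replacing $d$ by $\tilde d$ changes this minimum by a factor of at most $e^{1/2}$. Also $(I-\tilde P_k)\tilde D^{1/2}z=\sum_{t<k}\tilde Q_t\tilde D^{1/2}z$. Apply (2.3), return to $d$, and use $D^{1/2}z=\sqrt\mu\,W^{1/2}\sigma$. This gives

$$|J_v(I-P_k)W^{1/2}\sigma|\le e\sum_{t<k}\sqrt{\tilde\gamma^t(v)\,w(v_t)}\;|\sigma|_{w,v_t}.$$

By (2.6) and (3.1), $\tilde\gamma^t(v)w(v_t)\le e^{3\beta}(n_t/\theta)w(v)$. Part (a) now follows from (2.8).

For (b), equation (1.1) says that $W^{1/2}\sigma=P_1W^{1/2}u$. Hence for every $k$,

$$W^{1/2}\sigma=P_kW^{1/2}u+(I-P_k)W^{1/2}\sigma,$$

$$W^{1/2}(\eta-\sigma)=(I-2P_k)W^{1/2}u-2(I-P_k)W^{1/2}\sigma .$$

Restrict these identities to cells of level $k$ and apply (a). We obtain

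$$\|\sigma\|_w\le\|u\|_w+6\beta\|\sigma\|_w,\qquad \|\eta-\sigma\|_w\le\|u\|_w+12\beta\|\sigma\|_w .$$

Together with $2\eta=u+(\eta-\sigma)$, these imply (b). ∎

A *step* is defined as follows. Take any $\hat r$ with $|\hat r-r|_\infty\le\rho$; for Theorem 1 we simply use $\hat r=r$. Put $\psi=\sinh(\lambda\hat r)$ and choose

$$u\ \text{ minimizing }\ \psi\cdot u\quad\text{subject to}\quad\|u\|_w\le\rho. \tag{3.2}$$

Split $u=\sigma+\eta$, either by (1.1) or trivially with $\sigma=0$. The trivial splitting also satisfies the bounds in part (b) of the Lemma. The new state is

$$s'=s(1+\sigma)e^p,\quad y'=y(1+\eta)e^q,\quad \mu'=\mu e^\nu,\quad \xi'=(1-h)\xi+\alpha\log(d'/d). \tag{3.3}$$

Here the vectors $p,q$ and the number $\nu$ are arbitrary, subject to $|p|_\infty,|q|_\infty,|\nu|\le h$.

**Theorem 3.** *A step from an admissible state leads to a centered state, and $|\log(d'/d)|_\infty\le1$.*

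*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_w$. The coordinates of $\sigma$ and $\eta$ are at most $1.1\rho$ in absolute value, so $s',y'>0$. The remainders $\log(1+\sigma)-\sigma$ and $\log(1+\eta)-\eta$ have total norm at most $2(1.1\rho)^2\le3\beta\rho$. By (2.7), any vector with coordinates bounded by $h$ has norm at most $\beta\rho$. Therefore

$$\|\log(w'/w)-u\|\le6\beta\rho,\qquad\|\log(d'/d)\|\le(1+18\beta)\rho. \tag{3.4}$$

This proves the last assertion. It also shows that

$$\log(\tilde d'/\tilde d)=(1-\alpha)\log(d'/d)+h\xi$$

has norm at most $(1-81\beta)\rho$.

Move $\log\tilde d$ linearly to $\log\tilde d'$ in unit time. As long as no coordinate of $\log g$ has moved by more than $\beta$, we have $|\log(g/w)|_\infty\le2\beta$. Theorem 2 and (2.7) then give

$$\|\dot g/g\|\le e^{13\beta}(1-81\beta)\rho\le(1-67\beta)\rho .$$

Since $\rho<\beta$, the proviso holds on the whole segment. Integrating and using (3.4), we find

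$$r'=r+u+f,\qquad\|f\|\le(1-50\beta)\rho .$$

By the mean value theorem, $\Phi(r')-\Phi(r)=\lambda\sinh(\lambda\bar r)\cdot(u+f)$ for some $\bar r$ with $|\bar r-\hat r|_\infty\le3\rho$. As $\lambda\rho=\beta$,

$$|\sinh(\lambda\bar r_j)-\psi_j|\le(e^{3\beta}-1)\cosh(\lambda\hat r_j)\le4\beta(|\psi_j|+1).$$

Let $\|\cdot\|_*$ be the dual norm. Then $\psi\cdot u=-\rho\|\psi\|_*$ and $\|u+f\|\le2\rho$, so

$$\Phi(r')-\Phi(r)\le\lambda\beta\rho\,\big(8\|\mathbf 1\|_*-42\|\psi\|_*\big).$$

By (2.7), $\|\psi\|_*\ge|\psi|_1/\Gamma_1$. Cauchy–Schwarz on the cell of level 1 and (3.1) give

$$\|\mathbf 1\|_*\le\Big(\sum_jw_j\sum_jw_j^{-1}\Big)^{1/2}\Big/\Gamma_1\le2m/\Gamma_1 .$$

If $|\psi|_1\ge m$, it follows that $\Phi(r')\le\Phi(r)\le3m$. Otherwise $\Phi(\hat r)\le2m$, and $\Phi(r')\le e^{3\beta}\Phi(\hat r)\le3m$. ∎

*Proof of Theorem 1.* Boundedness implies that $A$ has full column rank. Solve $A^\top\operatorname{diag}(s^\circ)^{-2}A\,\delta=c$ and put $z=A\delta/(s^\circ)^2$, so that $A^\top z=c$. Rescale $c$ so that $1\le|s^\circ z|\le2$. The point $x^\circ-\delta/|s^\circ z|$ is feasible and lowers the cost by $|s^\circ z|$. Hence $c\cdot x^\circ-\min\mathbf P\ge1$, and it suffices to reach a gap of at most $\varepsilon$.

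*The schedule.* Let $g^\circ=g((s^\circ)^{-2})$ and start from

$$s=s^\circ\sqrt{g^\circ},\qquad y=\sqrt{g^\circ}/s^\circ,\qquad\mu=1,\qquad\xi=0 .$$

This state has $r=0$. There are four phases, in which $p,q,\nu$ are zero unless specified.

1. Take $M=\lceil\ell/h\rceil$ steps with the trivial splitting and $p=-(\log g^\circ)/(2M)$. At the end $s=s^\circ$. Put $x=x^\circ$, and call the current multiplier $\bar y$.
2. Take Newton steps with $\nu=h$ until $|z_j-\bar y_j|\le hy_j/4$ for all $j$. During this phase $x$ is feasible and $A^\top y=A^\top\bar y$.
3. Take one Newton step and add $z-\bar y$ to the multiplier. This has the form (3.3) with $|q|_\infty\le h/2$. Now $A^\top y=c$.
4. Take Newton steps with $\nu=-h$ until $\mu\le\varepsilon/2$.

*All states are admissible.* Suppose this holds before step $i$. By Theorem 3, all states up to and including state $i$ are centered. It remains to bound $\xi$ at state $i$.

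In phase 1 we have $d=w/s^2$. By (3.1), the values of $\log d$ at two states $k$ steps apart differ by at most $\log(2m)+2hk$ in each coordinate.

Next consider two states that both belong to phase 2, or both to phase 4. They satisfy $(s-s')\cdot(y-y')=0$, and so

$$s\cdot y'+s'\cdot y=s\cdot y+s'\cdot y'\le2.1\max(\mu,\mu'). \tag{3.5}$$

With (3.1) this gives

$$\frac{d'_j}{d_j}=\frac{(s_jy'_j)^2}{(s_jy_j)(s'_jy'_j)}\le5m^2\,\frac{\max(\mu,\mu')}{\min(\mu,\mu')},$$

and the same bound holds for $d_j/d'_j$. Phase 3 changes $\log d$ by at most 1. Adding over the phases, for all $i'\le i$,

$$|\log d^{(i)}-\log d^{(i')}|_\infty\le5\log m+5+2h(i-i'). \tag{3.6}$$

By (3.3), $\xi^{(i)}=\alpha(\log d^{(i)}-\chi^{(i)})$, where

$$\chi^{(0)}=\log d^{(0)},\qquad\chi^{(i+1)}=(1-h)\chi^{(i)}+h\log d^{(i)} .$$

Thus $\chi^{(i)}$ is a convex combination of the vectors $\log d^{(i')}$ with $i'\le i$. The mean $\tau_i$ of $i-i'$ in this combination satisfies $\tau_0=0$ and $\tau_{i+1}=(1-h)\tau_i+1$. Hence $\tau_i\le1/h$, and (3.6) yields

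$$|\xi^{(i)}|_\infty\le\alpha(5\log m+7)\le1 .$$

*The number of steps.* By (3.1), $|z_j-\bar y_j|\le4/s_j^\circ$. In phase 2, (1.2) and (3.1) give $y_j\ge\mu/(2m\kappa s^\circ_j)$. That phase therefore ends by the time $\mu$ reaches $32m\kappa/h$. At the end of phase 4 the gap is at most $e^{2\beta}\varepsilon/2\le\varepsilon$. The total number of steps is

$$O\big(h^{-1}\log(m\kappa/(h\varepsilon))\big).$$

Here $h^{-1}=O(\ell^4\Gamma_1)$. Since $n_t\le m$, we have $\log(1/h)=O(T^2\ell)$. This gives (1.3).

*The cost of a step.* Work through the nodes from stage $T$ back to stage 1. At a node of stage $t$ with cell $v$, orthonormalize its scaled columns. Then remove the components along these vectors from the columns of its ancestors. This touches only the rows of $v$ and costs $O(n_tn)$ per row. The resulting vectors of stage $t$ form an orthonormal basis of the range of $Q_t$. So all leverages, and by back substitution the solution of (1.1), are found in $O(mn^2)$ operations.

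Problem (3.2) is solved by the usual water-filling procedure. Put $u_j=-\tau\psi_j/w_j$ and increase $\tau$ from zero. Freeze all coordinates of a cell when its constraint becomes tight. Let $\tau_j$ be the time at which coordinate $j$ freezes; it can be infinite only if $\psi_j=0$. Each set $\{j:\tau_j\le\tau\}$ is a disjoint union of tight cells. Hence every feasible $u'$ satisfies $\sum w_ju_j'^2/\tau_j\le\sum w_ju_j^2/\tau_j$, and

$$-\psi\cdot u'=\sum_jw_ju_ju'_j/\tau_j\le\sum_jw_ju_j^2/\tau_j=-\psi\cdot u .$$

The freezing times are computed level by level, starting from single rows, with one sort per cell. This takes $O(Tm\log m)$ operations. ∎

## 4. Induced feasibility and other consequences

We first show in what sense the iterates account for the induced constraints. Fix an iterate of phase 4, with first-stage decision $x^1$ and gap $G=s\cdot y$. Let $K$ be the set of first-stage decisions that extend to a feasible solution of cost at most $c\cdot x+G$. Let $H$ be the Schur complement of $A^\top DA$ on the first-stage variables, so that

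$$p\cdot Hp=\min\{|D^{1/2}A\delta|^2:\ \delta^1=p\}.$$

Put $\mathcal E=\{p:\ p\cdot Hp\le G\}$.

**Theorem 4.** *At every iterate of phase 4,*

$$x^1+\Gamma_1^{-1}\mathcal E\ \subset\ K\ \subset\ x^1+9\sqrt{n_1/\theta}\;\mathcal E .$$

*For fixed $T$, the ratio between the two ellipsoids is $n_1\sqrt{n_2\cdots n_T}\;\ell^{O(1)}$.*

*Proof.* Let $p\in\Gamma_1^{-1}\mathcal E$, let $\delta$ attain the minimum above, and put $\sigma=A\delta/s$. Then $P_kW^{1/2}\sigma=0$ for $k\ge2$. By part (a) of the Lemma, the maximum defining $\|\sigma\|_w$ is attained at level 1. Hence

$$|\sigma|_\infty\le\|\sigma\|_w=\Gamma_1(p\cdot Hp/G)^{1/2}\le1 .$$

So $x+\delta$ is feasible, and $c\cdot\delta=\sum_js_jy_j\sigma_j\le G$.

Conversely, let $x+\delta$ be feasible with $c\cdot\delta\le G$. Put $p=\delta^1$, $z=A\delta$ and $\sigma=z/s$. Since $s+z\ge0$, we have $\sum_jy_j|z_j|\le y\cdot(2s+z)\le3G$. Also $\tilde\gamma^1_j\le e^\beta(n_1/\theta)w_j$. Comparing $d$ with $\tilde d$ as in the Lemma,

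$$\sqrt{p\cdot Hp}\le e^{1/2}|\tilde Q_1\tilde D^{1/2}z|\le e\sum_j\sqrt{\mu\tilde\gamma^1_jw_j}\,|\sigma_j|\le e^{1+\beta/2}\sqrt{\frac{n_1}{\theta\mu}}\;3G .$$

As $G\le e^{2\beta}\mu$, the right side is at most $9\sqrt{n_1G/\theta}$. ∎

*Example.* Take Example 1 of [1], with its inactive lower bound on $x^1$ replaced by an upper bound:

$$\text{minimize }\ 2x^1-\frac1N\sum_{i=1}^Nx_i\quad\text{subject to}\quad x_i\ge0,\quad x^1-x_i\ge\frac iN,\quad x^1\le2 .$$

The induced constraint is $x^1\ge1$. In the unique dual solution, the two rows of the last scenario have multipliers $1$ and $1+1/N$. Their slacks add up to $x^1-1$.

On the ordinary central path all products $s_jy_j$ equal $G/(2N+1)$. Hence $x^1-1\sim G/(N+1)$ as $G\to0$. On the other hand $x^1+G\in K$ for small $G$, since all variables can be raised by $G$. Thus no interval centered at $x^1$ approximates $K$ with a ratio asymptotically better than $N+1$. This is the same number as the exceptional price in [1]. On our path the ratio is $(\log N)^{O(1)}$.

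Without relatively complete recourse, a feasible point may be as hard to find as an optimal one. The first corollary dispenses with $x^\circ$. Its normalization of $c$ introduces no dependence on $N$, because $c$ contains the probabilities.

**Corollary 1A.** *Suppose that $\mathbf P$ is feasible and that its constraints include $-1\le x_k\le1$ for every variable. Suppose also that $|c|_1\le1$, $|b|_\infty\le1$, and every row of $A$ has $\ell_1$ norm at most 1. For $0<\varepsilon<1$, a point with*

$$Ax\ge b-\varepsilon\mathbf 1,\qquad c\cdot x\le\min\mathbf P+\varepsilon$$

*can be found in the number of steps (1.3), with $\kappa=1$ and a larger absolute constant $C$.*

*Proof.* Add a first-stage variable $x_0$. Minimize $c\cdot x+6x_0/\varepsilon$ subject to $Ax+x_0\mathbf 1\ge b$ and $0\le x_0\le3$.

At $x=0$, $x_0=2$, all slacks are at least 1. Every feasible point has $|x|_\infty\le4$ and slacks at most 8. So (1.2) holds with $\kappa=8$, and the initial error in cost is at most $16/\varepsilon$. Theorem 1 with accuracy $\varepsilon^2/16$ gives

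$$c\cdot x+6x_0/\varepsilon\le\min\mathbf P+\varepsilon\le2 .$$

Since $c\cdot x\ge-4$, we have $x_0\le\varepsilon$. ∎

For the second corollary, let $\omega>2$ be an exponent for which matrix multiplication is possible. We use the following standard consequence of sparse subspace embeddings [11], [12]. Let $M$ be an $m\times n$ matrix of full column rank. A system $M^\top Mp=f$ can be solved with error $|M(\hat p-p)|\le\delta|Mp|$, with probability at least $1-\delta$, in $(\operatorname{nnz}M+m+n^\omega)\log^{O(1)}(m/\delta)$ operations.

**Corollary 1B.** *In Theorem 1, let $T=2$ and let $\kappa$ be known. Suppose that each scenario has at most $k$ constraints and that the first-stage columns have $Z$ nonzero entries. With probability at least $0.99$, a feasible $x$ with $c\cdot x-\min\mathbf P\le\varepsilon(c\cdot x^\circ-\min\mathbf P)$ can be found in*

$$\sqrt{n_1k}\,\big(kZ+k^2m+n_1^\omega\big)\log^{O(1)}(m\kappa/\varepsilon)$$

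*operations.*

For bounded $k$ this amounts to about $\sqrt{n_1}$ passes over the data, where a cutting-plane method makes about $n_1$.

*Proof.* We have $n_2\le k$. Let $A_1$ consist of the first-stage columns. The blocks of $P_2$ and the matrix $M=(I-P_2)D^{1/2}A_1$ can be formed in $O(kZ+k^2m)$ operations, and $\operatorname{nnz}M\le kZ$. Then $Q_1$ projects onto the range of $M$. Eliminating the second-stage variables reduces every system with matrix $A^\top DA$ to one with matrix $M^\top M$. We solve these to accuracy $\delta$.

Call a quantity negligible if it is at most $\delta$ times a fixed power of $m\kappa/\varepsilon$. The number of steps, $1/h$ and $\mu$ are all bounded by such powers. We take $\delta$ to be a sufficiently high power of $\varepsilon/(m\kappa)$, which also makes the total failure probability small.

The leverages $\tilde\gamma^2_j$ are known exactly. As in [13], estimate $\tilde\gamma^1_j$ by averaging $(\tilde Q_1\zeta)_j^2$ over $O(\rho^{-2}\log(m/\delta))$ standard Gaussian vectors $\zeta$. With probability $1-\delta$ all these averages are correct within a factor $e^{\rho/2}$. Inexact solves add a negligible error. Now $g$ is an affine function of $\tilde\gamma^1$ with coefficients in $[0,2]$ and constant term at least $1/m$. So we obtain $\hat r$ with $|\hat r-r|_\infty\le\rho$.

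The computed Newton direction $\hat\sigma=A\widehat{\Delta x}/s$ differs negligibly from $\sigma$. Using $\hat\sigma$ and $u-\hat\sigma$ is therefore a step of the form (3.3), with the errors absorbed in $p$ and $q$. The point $x$ stays exactly feasible.

It remains to control the deviation of $A^\top y$ from its intended value. Measure this deviation by its oscillation $\Omega$, as a linear function on the feasible set. One step increases $\Omega$ by at most $|\hat\sigma-\sigma|_\infty\,\kappa\,y\cdot s^\circ$, and

$$y\cdot s^\circ=y\cdot s+A^\top y\cdot(x^\circ-x)\le2\mu+2m\kappa+\Omega .$$

The error in computing $z$ contributes a further negligible amount. By induction $\Omega\le\varepsilon/100$ throughout.

The identity in (3.5) then acquires an error of at most $2\Omega$. Since $\mu\ge\varepsilon/3$, the bound with constant $2.1$ remains valid. The proof of Theorem 1 therefore applies, and the final error in cost is at most $e^{2\beta}\varepsilon/2+\Omega\le\varepsilon$. ∎

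## 5. Conclusion

In [1], the concentration of prices on a few scenarios is removed by adding the induced constraints to the problem, which requires knowing them. For finite linear programs, the weights (2.4) make that knowledge unnecessary for computation. They follow the critical scenarios as these change. For a fixed number of stages, the number of scenarios then enters both the Newton step count and the ratio in Theorem 4 only through logarithms.

The constants are large, and we make no claim about practical speed. The bound (1.3) is exponential in $T$, so it improves on the classical one only when the tree is wide compared with the node dimensions. We have not shown that the product $n_1\cdots n_T$ is necessary. The proof also uses linearity of the constraints, and we have not extended it to the general convex model of [1].
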